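\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Eigenvalues of symmetric copulas:\\ localized trace inequalities and constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sequences can be the eigenvalues of a symmetric copula. When the Markov operator is compact, we prove a localized trace inequality: up to a factor $1-\delta$ and an additive constant, the eigenvalues below $-\eps$ are outweighed by those above $\exp(-32/(\delta^2\eps))$. Conversely, take a square summable sequence whose negative part is in $\ell^q$, $1<q<2$. Suppose that, for some $0<\kappa<2-q$ and all small $\eps$, its terms above $\exp(-\eps^{-\kappa})$ outweigh those below $-\eps$. Then a positive multiple of the sequence is the spectrum of a symmetric copula that generates $\psi$-mixing Markov chains. Neither of the exponents $1$ and $2-q$ can be improved. For lists of $n$ numbers and $1\le q\le2$, the trace condition alone decides the question in an $\ell^q$ ball with radius of order $(\log n)^{1/q-1}$, and this order is exact. Finally, for compact Markov operators of symmetric copulas, $p$-summability of the positive eigenvalues forces $p$-summability of the negative ones if and only if $p$ is an odd integer.
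\end{abstract}

\section{Introduction}

A bivariate copula is the distribution function of two variables that are uniform on $[0,1]$. By Sklar's theorem, it describes the dependence of any pair with continuous marginals (see Nelsen (2006) \cite{N}). It also determines a stationary Markov chain $U_0,U_1,\dots$, which is reversible when the copula is symmetric (see Darsow et al.\ (1992) \cite{DNO} and Beare (2010) \cite{Be}).

Longla (2023) \cite{L} builds families of such chains from the expansion of a square integrable symmetric density,
\begin{equation}\label{exp}
c(u,v)=1+\sum_k\lambda_k\varphi_k(u)\varphi_k(v),
\end{equation}
where the $\varphi_k$ are orthonormal and have mean zero. Estimation of the coefficients is studied in Longla and Mous-Abou (2023) \cite{LM}. The expansion only requires $\sum\lambda_k^2<\infty$. The condition used in \cite{L} to keep \eqref{exp} non-negative is much stronger: whatever the functions are, it implies $\sum|\lambda_k|\le1$. We study the range between these conditions. Which sequences occur in \eqref{exp} when the functions may be chosen freely?

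For prescribed functions, the question goes back to Bochner (1954) \cite{Bo} and Lancaster (1958) \cite{La}; see Koudou et al.\ (2026) \cite{KNP} for recent work on the resulting copulas. For free functions and finite sums, it is the symmetric non-negative inverse eigenvalue problem, with zero eigenvalues added at will. Without symmetry, Boyle and Handelman (1991) \cite{BH} characterized the non-zero spectra of primitive matrices by a Perron condition and conditions on power sums. Johnson, Laffey and Loewy (1996) \cite{JLL} showed that the symmetric problem is different. Its standard sufficient conditions are due to Fiedler (1974) \cite{F} and Soules (1983) \cite{So}; see Ellard and \v{S}migoc (2016) \cite{ES} for a unified account. They assemble a matrix from pieces and charge the negative eigenvalues to the Perron roots of the pieces. Johnson and Paparella (2016) \cite{JP} obtained realizations from Hadamard matrices.

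The basic obstruction is the trace condition $1+\sum\lambda_k\ge0$. It says nothing once the positive terms are not summable. We show that it has a localized form, which remains informative in that case: negative eigenvalues of size $\eps$ must be compensated by positive eigenvalues that are at least exponentially small in $1/\eps$. We also show, for negative parts in $\ell^q$ with $q<2$ and after scaling, that compensation by positive eigenvalues as small as $\exp(-\eps^{-\kappa})$ is possible for every $0<\kappa<2-q$. Both exponents are optimal, and they meet as $q\downarrow1$. This is not a characterization of all spectra; the cases left open are listed in Section 4.

The proofs use several known tools. The localized inequality uses the stochastic localization of Eldan (2013, 2020) \cite{E1,E2}. A second inequality uses the polynomial of Kabatiansky and Levenshtein (1978) \cite{KL} and matrix scaling as in Marshall and Olkin (1968) \cite{MO}. Entrywise products of Gram matrices were used earlier to compare the two sides of a graph spectrum by R\"aty, Sudakov and Tomon (2023) \cite{RST} and Buhai et al.\ (2025) \cite{BHSV}. Our construction combines a basis of Soules type with random signs in the manner of Salem and Zygmund (1954) \cite{SZ}. The examples on summability start from the Hermitian forms graphs (see Brouwer, Cohen and Neumaier (1989) \cite{BCN}). For sums of squares, Elphick and Linz (2024) \cite{EL} had already observed that the negative eigenvalues of a graph can dominate the positive ones.

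Section 2 gives the necessary conditions, the constructions and examples. Section 3 treats mixing and summability. Section 4 contains comments, and all proofs are in the Appendix.

\section{Eigenvalues of symmetric densities}

For a symmetric copula, $Kf(x)=\E(f(U_1)\mid U_0=x)$ is a self-adjoint contraction of $L^2(0,1)$. Throughout the paper, \emph{all copulas are symmetric and $K$ is assumed compact}. This includes every copula of the form \eqref{exp}. The \emph{spectrum} of the copula is the list of non-zero eigenvalues of $K$ on functions of mean zero, with multiplicities. Thus a sequence in $\ell^2$ is a spectrum if and only if \eqref{exp} is non-negative almost everywhere for some choice of the $\varphi_k$.

Let $\lambda$ be a finite list or a sequence tending to zero. We write $a_1\ge a_2\ge\cdots$ for its positive terms and $b_1\ge b_2\ge\cdots$ for the absolute values of its negative terms, completed by zeros. Put
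\[
A(n)=\sum_{k\le n}a_k,\quad B(n)=\sum_{k\le n}b_k,\quad
S^+(x)=\sum_{a_k>x}a_k,\quad S^-(x)=\sum_{b_k>x}b_k .
\]
We call $\lambda$ \emph{admissible} if $\theta\lambda$ is a spectrum for some $\theta>0$. Convex combinations with $\Pi(u,v)=uv$ then realize all smaller $\theta$. The admissible sequences are therefore the directions in which $\Pi$ can be perturbed.

\subsection{Necessary conditions}

\begin{theorem}\label{local}
For all $\eps>0$ and $0<\delta<1$, every spectrum satisfies
\begin{equation}\label{loc}
(1-\delta)\,S^-(\eps)\le 2+S^+\!\left(\exp\Big(-\frac{32}{\delta^2\eps}\Big)\right).
\end{equation}
\end{theorem}

The cutoff in \eqref{loc} does not depend on the number of negative eigenvalues, and nothing is assumed about the eigenfunctions. The next inequality bounds how much of the compensation must come from a given number of positive eigenvalues.

\begin{theorem}\label{code}
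For all integers $N,d\ge1$, every spectrum satisfies
\begin{equation}\label{kl}
\sqrt{\frac{2d-1}{N+2d-2}}\;B(N)\le 1+A\!\left(\binom{N+2d}{N}\right).
\end{equation}
\end{theorem}

\begin{remark}
Letting $d\to\infty$ and then $N\to\infty$ in \eqref{kl} gives the trace condition $\sum b_k\le1+\sum a_k$. The proofs of both theorems apply to every symmetric non-negative matrix of spectral radius $1$, with one copy of the eigenvalue $1$ left out of the list.
\end{remark}

\subsection{Finite perturbations of the copula $\Pi(u,v)$}

\begin{theorem}\label{finite}
Let $1\le q\le2$ and $n\ge2$.
\begin{enumerate}
\item Suppose that a list $\lambda$ of at most $n$ non-zero numbers satisfies
\begin{equation}\label{small}
a_1+2(6\log n)^{1-1/q}\|b\|_q\le1 .
\end{equation}
Then it is a spectrum if and only if $1+\sum\lambda_k\ge0$. Condition \eqref{small} holds in particular when $\|\lambda\|_q\le\frac18(\log n)^{1/q-1}$.
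\item For $n\ge40$, there is a list of $n$ numbers with sum $0$ and $\|\lambda\|_q\le10(\log n)^{1/q-1}$ that is not a spectrum.
\end{enumerate}
\end{theorem}

For $q=2$, the theorem allows $\sum|\lambda_k|$ to be of order $\sqrt{n/\log n}$, and the positive terms may all be far smaller than the negative ones. The eigenfunctions in the proof are step functions, so the list is also realized, together with $1$ and some zeros, by a symmetric non-negative matrix.

\begin{remark}
Take $N$ terms equal to $-5/N$ and $M=\lfloor e^{N/1000}\rfloor$ terms equal to $5/M$. For large $N$, this is a spectrum by Theorem \ref{finite} with $q=2$. Taking $\eps=4/N$ and $\delta=1/2$ shows that the cutoff in \eqref{loc} cannot be replaced by $\exp(-o(1/\eps))$.
\end{remark}

\subsection{Infinite perturbations of the copula $\Pi(u,v)$}

In the general construction, the first $N_j$ negative terms are compensated by the first $n_j$ positive terms. The cost depends on $n_j$ only through $\sqrt{\log n_j}$.

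\begin{theorem}\label{constr}
Let $\lambda\in\ell^2$. Let $0=N_0\le N_1\le\cdots$ be integers such that the blocks $I_j=(N_{j-1},N_j]$ cover all $k$ with $b_k>0$, and put $\beta_j=(\sum_{k\in I_j}b_k^2)^{1/2}$. Let $n_j\ge\max(N_j,4)$ be non-decreasing integers that tend to infinity. Assume that
\begin{equation}\label{suff}
\Delta=\sup_j\big(B(N_j)-A(n_j)\big)_+<\infty,\qquad
\Gamma=\sum_j\beta_j\sqrt{\log n_j}<\infty .
\end{equation}
Then there are orthonormal functions $\varphi_k$ of mean zero such that
\[
\sum_k\lambda_k\varphi_k(u)\varphi_k(v)\ge-(\Delta+10\Gamma+3\|a\|_2)
\quad\text{almost everywhere,}
\]
the series converging in $L^2$. In particular, $\lambda$ is admissible.
\end{theorem}

Combining this construction with the necessary conditions gives the main result.

\begin{theorem}\label{main}
Let $1<q<2$, and let $\lambda\in\ell^2$ with $b\in\ell^q$.
\begin{enumerate}
\item The sequence $\lambda$ is admissible if, for some $0<\kappa<2-q$,
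\begin{equation}\label{T}
\limsup_{\eps\to0}\Big(S^-(\eps)-S^+\big(\exp(-\eps^{-\kappa})\big)\Big)<\infty .
\end{equation}
\item If $\lambda$ is admissible and $\sum b_k=\infty$, then for every $\kappa>1$,
\begin{equation}\label{R}
\liminf_{\eps\to0}\frac{S^+\big(\exp(-\eps^{-\kappa})\big)}{S^-(\eps)}\ge1 .
\end{equation}
\item Both exponents are optimal. For each $\kappa>2-q$, some sequence in $\ell^q$ satisfies \eqref{T} and is not admissible. For each $0<\kappa<1$, some admissible sequence in $\ell^q$ has $\sum b_k=\infty$ and lower limit $0$ in \eqref{R}.
\end{enumerate}
\end{theorem}

\subsection{Examples}

\begin{example}[A critical constant]
Let $b_k=1/k$ and $a_k=\gamma/(k\log(k+1))$ with $\gamma>0$. The trace condition gives no information, because both series diverge. Here $b\in\ell^q$ for all $q>1$, and
\[
S^-(\eps)\sim\log(1/\eps),\qquad S^+\big(\exp(-\eps^{-\kappa})\big)\sim\gamma\kappa\log(1/\eps).
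\]
Taking $\kappa$ close to $1$ in Theorem \ref{main} shows that the sequence is admissible if $\gamma>1$ and is not admissible if $\gamma<1$.
\end{example}

\begin{example}[Power laws]\label{power}
Let $a_k\asymp k^{-\alpha}$ and $b_k\asymp k^{-\sigma}$ with $\alpha,\sigma>1/2$. For $\alpha\ne1$, the sequence is admissible if and only if $\alpha<1$ or $\sigma>1$. Indeed, $S^-(\eps)$ grows at most like a power of $1/\eps$, and is bounded exactly when $\sigma>1$. The function $S^+(\exp(-\eps^{-\kappa}))$ grows faster than every power if $\alpha<1$, and is bounded if $\alpha>1$.

For instance, $a_k=k^{-0.99}$ and $b_k=k^{-0.51}$ are admissible, although the sum of these eigenvalues, taken in order of decreasing modulus, diverges to $-\infty$. For $\alpha=1$ and $\sigma>2/3$, choose $q<3/2$ with $b\in\ell^q$ and $q>1$. Then $S^-(\eps)=O(\eps^{1-q})$, and \eqref{T} holds with $\kappa=1/2$. So these sequences are admissible too.
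\end{example}

\section{Copula-based Markov chains and $\psi$-mixing}

Suppose that the copula has a density, and let $c^n$ be the density of $(U_0,U_n)$. The $\psi$-mixing coefficient is $\psi_n=\operatorname{ess\,sup}|c^n-1|$, and the chain is $\psi$-mixing if $\psi_n\to0$ (see Bradley (2005) \cite{Br}).

\subsection{Mixing of the constructed copulas}

The construction preserves $\psi$-mixing, which is the main property of the families in \cite{L}. This depends on the choice of eigenfunctions.

\begin{theorem}\label{mix}
Let $\lambda$ satisfy the assumptions of Theorem \ref{constr}, or those of part 1 of Theorem \ref{main}. The following holds for all small $\theta>0$.
\begin{enumerate}
\item Some copula with spectrum $\theta\lambda$ has density at least $1/2$ and satisfies $\psi_n\le L\rho^{n-4}$ for $n\ge4$, where $L<\infty$ and $\rho=\theta\max_k|\lambda_k|\le1/2$.
\item If $\lambda$ has infinitely many positive terms, another copula with spectrum $\theta\lambda$ has $\psi_n=\infty$ for all $n$.
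\end{enumerate}
\end{theorem}

\subsection{Summability and odd integers}

The pair $(U_0,U_n)$ has a square integrable density exactly when $\lambda\in\ell^{2n}$. In particular, $\psi$-mixing requires $\lambda\in\ell^p$ for some $p$. The next theorem determines when this summability can be read from the positive eigenvalues alone. Its first part is the usual trace inequality; the second part is the converse.

\begin{theorem}\label{odd}
Let $m\ge1$ be an odd integer.
\begin{enumerate}
\item Every spectrum satisfies $\sum b_k^m\le1+\sum a_k^m$.
\item For $m<p\le m+1$, there is an absolutely continuous copula that generates $\psi$-mixing Markov chains, with $a\in\ell^p$ and $b\notin\ell^q$ for all $q<2p-m$.
\end{enumerate}
Consequently, for $p>0$, the implication $a\in\ell^p\Rightarrow b\in\ell^p$ holds for all spectra if and only if $p$ is an odd integer. If $2j\le p\le2j+1$ for an integer $j\ge0$, the smallest $q$ for which $a\in\ell^p\Rightarrow b\in\ell^q$ always holds is $2j+1$.
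\end{theorem}

\section{Conclusion and comments}

The coefficients of a square integrable symmetric copula need not be summable, and the negative ones can be much larger than the positive ones. Their signs are nevertheless constrained, even when the positive terms have infinite sum. For negative parts in $\ell^q$, $1<q<2$, we have found the optimal exponents in both the necessary and the sufficient form of the localized trace condition.

Some questions remain open. Theorem \ref{main} does not decide sequences whose compensation occurs between the exponents $2-q$ and $1$. Among square summable power laws, this leaves only $\alpha=1$ with $1/2<\sigma\le2/3$ in Example \ref{power}. For infinite sequences, we do not find the largest scale $\theta$. For odd $m$ and $m<p<m+1$, Theorem \ref{odd} places the best exponent $q$ between $2p-m$ and $m+2$ without identifying it.

\section{Appendix of proofs}

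\noindent{\bf Reduction to matrices}

Let $E_n$ be the operator that averages over $n$ equal intervals. Then $E_nKE_n$ acts on step functions as a symmetric doubly stochastic matrix $P$. Since $K$ is compact, $E_nKE_n\to K$ in norm. By the min-max principle on functions of mean zero, $a_k(P)\le a_k$ and $b_k(P)\to b_k$ for each $k$. It is therefore enough to prove \eqref{loc}, \eqref{kl} and part 1 of Theorem \ref{odd} for such matrices.

Given $N$ with $\tau=B(N)>0$, let $G=\sum_{k\le N}b_kv_kv_k^{T}$, where the $v_k$ are orthonormal eigenvectors of $P$ for the eigenvalues $-b_k$ and zero terms are omitted. Put $X=\{x:G_{xx}>0\}$ and $\mu(x)=G_{xx}/\tau$. Then $\mu$ is a probability on $X$, and there are unit vectors $u_x\in\mathbb R^N$ with
\begin{equation}\label{gram}
G_{xy}=\tau\sqrt{\mu(x)\mu(y)}\,\langle u_x,u_y\rangle,\qquad x,y\in X.
\end{equation}
Vectors and matrices on $X$ are extended by zero to the other indices.

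\medskip
\noindent{\bf Proof of Theorem \ref{local}}

Let $N$ be the number of $b_k>\eps$. We may assume $N\ge1$, so that $\tau=S^-(\eps)\ge N\eps$. Put $\alpha=\exp(-32/(\delta^2\eps))$. Let $H$ be the part of $P$ that corresponds to eigenvalues greater than $\alpha$, including the eigenvalue $1$. Then $\tr H=1+S^+(\alpha)$ and $P\preceq H+\alpha I-G$. Since $P$ has non-negative entries,
\begin{equation}\label{test}
\langle f,Gf\rangle-\langle f,Hf\rangle\le\alpha|f|^2\qquad\text{for all }f\ge0 .
\end{equation}
We apply this to a random vector $f$.

For a probability $\nu$ on $X$, let $\bar u(\nu)$ and $\Sigma(\nu)$ be the mean and covariance of $u_x$ under $\nu$. Put $\zeta=\delta/(2N)$ and
\[
Y_x(\nu)=(\Sigma(\nu)+\zeta I)^{-1/2}(u_x-\bar u(\nu)).
\]
Under $\nu$, this vector has mean zero and covariance at most $I$. Also $|Y_x(\nu)|^2\le4/\zeta=8N/\delta$. Let $Z$ be a standard Brownian motion in $\mathbb R^N$, and solve
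\[
d\mu_t(x)=\mu_t(x)\langle Y_x(\mu_t),dZ_t\rangle,\qquad\mu_0=\mu .
\]
To see that a solution exists, evaluate $Y$ at the normalization of $\mu_t$. The equations for $\log\mu_t(x)$ then have bounded Lipschitz coefficients, and the total mass has zero differential. So $\mu_t$ is a probability, and each $\mu_t(x)$ is a martingale.

Set $f_t(x)=\mu_t(x)/\sqrt{\mu(x)}$. Then $f_t\ge0$ and $|f_0|=1$. It\^o's formula and the bound on $Y$ give
\begin{equation}\label{norm}
\E|f_t|^2\le e^{8Nt/\delta}.
\end{equation}

Let $g(t)=\E\langle f_t,Gf_t\rangle=\tau\,\E|\bar u(\mu_t)|^2$, and write $\Sigma_t=\Sigma(\mu_t)$. We have $d\bar u(\mu_t)=\Sigma_t(\Sigma_t+\zeta I)^{-1/2}dZ_t$. Since $s^2/(s+\zeta)\ge s-\zeta$ and $\tr\Sigma_t=1-|\bar u(\mu_t)|^2$,
\[
g'(t)=\tau\,\E\tr\big(\Sigma_t^2(\Sigma_t+\zeta I)^{-1}\big)\ge(1-\delta/2)\tau-g(t).
\]

Next write $H_{xy}=\sqrt{\mu(x)\mu(y)}\langle w_x,w_y\rangle$ for $x,y\in X$, and let $\bar w_t=\sum_x\mu_t(x)w_x$. Put $h(t)=\E\langle f_t,Hf_t\rangle=\E|\bar w_t|^2$. The covariance of $Y$ is at most $I$, so Bessel's inequality, applied to each coordinate of $w$, gives
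\[
h'(t)=\E\Big\|\sum_x\mu_t(x)(w_x-\bar w_t)Y_x(\mu_t)^T\Big\|_{HS}^2
\le\E\sum_x\mu_t(x)|w_x-\bar w_t|^2\le\tr H-h(t).
\]
The last step uses $\E\mu_t=\mu$.

Let $D=(1-\delta/2)\tau-\tr H$. We have shown that $(g-h)'\ge D-(g-h)$. Also $g(0)-h(0)\ge-1$, because $\|H\|\le1$. Hence
\[
g(t)-h(t)\ge(1-e^{-t})D-e^{-t}.
\]
Take $t=4/(\delta\tau)$. Then $8Nt/\delta\le32/(\delta^2\eps)$, so \eqref{test} and \eqref{norm} give $g(t)-h(t)\le1$. Therefore
\[
D\le\frac{1+e^{-t}}{1-e^{-t}}\le1+\frac2t=1+\frac{\delta\tau}{2},
\]
which is \eqref{loc}. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{code}}

For $N=1$, the claim follows from $b_1\le1$. Let $N\ge2$ and $\tau=B(N)>0$. Let $\omega$ be the law of one coordinate of a uniform point on the unit sphere of $\mathbb R^N$. Let $p_0,p_1,\dots$ be its orthonormal polynomials, with positive leading coefficients. We use the theorem of Schoenberg (1942) \cite{Sch} that $[p_i(\langle u_x,u_y\rangle)]$ is positive semidefinite for all unit vectors $u_x\in\mathbb R^N$. The other facts about orthogonal polynomials are in Chapter III of Szeg\H{o} (1975) \cite{Sz}.

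Let $\eta$ be the largest zero of $p_{d+1}$. Gauss quadrature at the zeros of $p_{d+1}$ has positive weights and nodes in $[-\eta,\eta]$, and is exact up to degree $2d+1$. Hence
\begin{equation}\label{eta}
\eta^2\ge\frac{\int t^{2d}\,d\omega}{\int t^{2d-2}\,d\omega}=\frac{2d-1}{N+2d-2}.
\end{equation}
Put $r(t)=\sum_{i\le d}p_i(\eta)p_i(t)$. By interlacing of zeros, its coefficients $p_i(\eta)$ are positive. By the Christoffel--Darboux formula, $(t-\eta)r(t)$ is a positive multiple of $p_{d+1}(t)$. The Schur product theorem now shows that both matrices
\[
F_{xy}=r(\langle u_x,u_y\rangle)^2\qquad\text{and}\qquad(\langle u_x,u_y\rangle-\eta)F_{xy}
\]
are positive semidefinite. The matrix $F$ has non-negative entries and a positive diagonal. Its columns are values of polynomials of degree at most $2d$ in $N$ variables, so its rank is at most $D=\binom{N+2d}{N}$.

The function $\frac12z^TFz-\sum_x\mu(x)\log z_x$ tends to infinity at the boundary of $(0,\infty)^X$ and at infinity. At a minimum, $z_x\sum_yF_{xy}z_y=\mu(x)$ for all $x$. Define
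\[
T_{xy}=\frac{z_xz_yF_{xy}}{\sqrt{\mu(x)\mu(y)}} .
\]
This matrix is non-negative and positive semidefinite, and it fixes the positive vector $\sqrt\mu$. Thus $0\preceq T\preceq I$ and $\rank T\le D$. Let $P_+$ be the positive spectral part of $P$. Since $P\preceq P_+-G$,
\[
0\le\tr(PT)\le\tr(P_+T)-\tr(GT)\le1+A(D)-\tr(GT).
\]
Finally, by \eqref{gram},
\[
\tr(GT)=\tau\sum_{x,y}z_xz_yF_{xy}\langle u_x,u_y\rangle\ge\tau\eta\sum_{x,y}z_xz_yF_{xy}=\tau\eta .
\]
Together with \eqref{eta}, this proves \eqref{kl}. $\square$

\medskip
\noindent{\bf Two lemmas for the constructions}

We regard a uniform point of $[0,1]$ as a sequence of independent uniform coordinates. The first lemma handles positive eigenvalues.

\begin{lemma}\label{pos}
Let $a_1\ge\dots\ge a_M>0$. There is a partition of $[0,1]$ into $M+1$ cells, and there are orthonormal functions $h_1,\dots,h_M$ of mean zero that are constant on the cells, with the following property. The sum $\sum_ia_ih_i(x)h_i(y)$ is at least $-a_1$ everywhere, and equals $\sum_ia_i$ when $x$ and $y$ are in the same cell.
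\end{lemma}

\noindent\emph{Proof.} Choose $1=r_0>r_1>\dots>r_M>0$. The cells are $S_i=(r_i,r_{i-1}]$ for $i\le M$, and $[0,r_M]$. Let $e_i\ge0$ be the kernel of averaging over the partition $\{S_1,\dots,S_i,[0,r_i]\}$, so that $e_0=1$. Then $e_i-e_{i-1}=h_i\otimes h_i$ for orthonormal functions $h_i$ of mean zero. With $a_{M+1}=0$,
\[
\sum_ia_i\,h_i\otimes h_i=\sum_i(a_i-a_{i+1})e_i-a_1\ge-a_1 .
\]
It remains to choose the $r_i$ so that $\sum a_ih_i^2$ is constant. Put $s=\sum a_i$ and $D_i=\sum_{l\le i}a_lh_l^2$. Suppose that $D_{i-1}=s$ on $S_1,\dots,S_{i-1}$. Its constant value on $[0,r_{i-1}]$ is less than $s$, since $\int D_{i-1}<s$. The function $h_i^2$ vanishes on the earlier cells and equals $1/|S_i|-1/r_{i-1}$ on $S_i$. This can be any positive number, so we can choose $r_i$ with $D_i=s$ on $S_i$. At the end, $\int D_M=s$ gives $D_M=s$ on the last cell too. $\square$

When there are no positive terms, we use the partition with one cell. The second lemma handles negative eigenvalues. Let $W_1,W_2,\dots$ be the non-constant Walsh functions.

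\begin{lemma}\label{neg}
Let $n\ge2$, $N\le n$, $1\le q\le2$ and $b_1,\dots,b_N>0$. Consider a partition into at most $n$ cells, and a uniform coordinate $t$ that is independent of it. There are signs $\epsilon_k(S)$ such that the functions defined on each cell $S$ by $g_k=\epsilon_k(S)W_k(t)$ satisfy
\[
\sum_kb_kg_k(x)g_k(y)\le2(6\log n)^{1-1/q}\|b\|_q
\]
whenever $x$ and $y$ are in different cells.
\end{lemma}

\noindent\emph{Proof.} Put $L=6\log n$ and $R=L^{1-1/q}\|b\|_q$. The terms $b_k$ that exceed $L^{-1/q}\|b\|_q$ have sum at most $R$. The squares of the other terms have sum at most $L^{1-2/q}\|b\|_q^2=R^2/L$.

Choose the signs independently and uniformly. Fix two different cells and a value of the vector $(W_k(t)W_k(t'))_{k\le N}$. By Hoeffding's inequality, the smaller terms contribute more than $R$ with probability at most $e^{-L/2}=n^{-3}$. The functions $W_1,\dots,W_N$ are characters of a dyadic group of order at most $2N$, so this vector takes at most $2N$ values. The total probability of failure is at most $\binom n2\,2N\,n^{-3}<1$. $\square$

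The functions $g_k$ take the values $\pm1$ and are orthonormal. They are orthogonal to every function that does not depend on $t$.

\medskip
\noindent{\bf Proof of Theorem \ref{finite}}

1. The trace condition is necessary by Theorem \ref{code}. Assume that it holds. Apply Lemma \ref{pos} to the positive terms. If there are no negative terms, this already gives a non-negative density. Otherwise the partition has at most $n$ cells, and we apply Lemma \ref{neg} to it. Put
\[
c(x,y)=1+\sum_ia_ih_i(x)h_i(y)-\sum_kb_kg_k(x)g_k(y).
\]
If $x,y$ are in the same cell, then $c\ge1+\sum a_i-\sum b_k\ge0$. If they are in different cells, then $c\ge0$ by \eqref{small}. The last assertion follows from $\frac18\big((\log2)^{-1/2}+2\sqrt6\big)<1$.

2. Let $N=\lfloor\log_8(n/5)\rfloor\ge1$ and $M=n-N\ge4\cdot8^N$. Take $N$ terms equal to $-2/N$ and $M$ terms equal to $2/M$. Since $n<40\cdot8^N$, we have $\log n<6N$. Hence $\|\lambda\|_q\le4N^{1/q-1}\le10(\log n)^{1/q-1}$. For $d=N$, the left side of \eqref{kl} is at least $2\sqrt{2/3}>3/2$. The right side is at most $1+2\cdot8^N/M\le3/2$. So the list is not a spectrum. $\square$

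\medskip
\noindent{\bf Proof of Theorem \ref{constr}}

Put $M_i=2^{2^i}$ for $i\ge0$, $M_{-1}=0$ and $J_i=(M_{i-1},M_i]$. Apply Lemma \ref{pos} to the positive terms with indices in $J_i$, using a separate coordinate $s_i$ for each $i$. Let
\[
H_i=\sum_{k\in J_i}a_k\,h_k\otimes h_k .
\]
Let $\mathcal P_i$ be the product of the partitions of the coordinates $s_0,\dots,s_i$. It has at most $\prod_{l=0}^i(M_l+1)=M_i^2-1$ cells. Since $a_k\le\|a\|_2k^{-1/2}$,
\begin{equation}\label{max}
\sum_i\max_{k\in J_i}a_k\le\|a\|_2\Big(1+\sum_{i\ge0}M_i^{-1/2}\Big)\le3\|a\|_2 .
\end{equation}

Let $i(j)$ be the least $i$ with $M_i\ge n_j$. Then $M_{i(j)}<n_j^2$, so $\mathcal P_{i(j)}$ has fewer than $n_j^4$ cells. Apply Lemma \ref{neg} to this partition and the negative terms of the block $I_j$, with $q=2$, $n=n_j^4$ and a new coordinate $t_j$. The kernel $G_j=\sum_{k\in I_j}b_k\,g_k\otimes g_k$ is at most $\sum_{k\in I_j}b_k$ everywhere. It is at most $10\beta_j\sqrt{\log n_j}$ on pairs in different cells of $\mathcal P_{i(j)}$. All the functions $h_k$ and $g_k$ together are orthonormal and have mean zero.

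Consider the partial sums
\[
F_J=\sum_{i\le i(J)}H_i-\sum_{j\le J}G_j .
\]
Fix $x,y$. Let $l\le J$ be the largest index for which $x,y$ are in the same cell of $\mathcal P_{i(l)}$. Then
\[
\sum_{i\le i(l)}H_i(x,y)-\sum_{j\le l}G_j(x,y)\ge A(M_{i(l)})-B(N_l)\ge-\Delta .
\]
If there is no such index, both sums are taken to be empty. By \eqref{max}, the remaining $H_i$ contribute at least $-3\|a\|_2$. The remaining $G_j$ have sum at most $10\Gamma$. Hence $F_J\ge-(\Delta+10\Gamma+3\|a\|_2)$. Since $\lambda\in\ell^2$, the sums $F_J$ converge in $L^2$ to the full series, which satisfies the same bound. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{main}}

1. Let $N_j$ be the number of $b_k>2^{-j}$. Then $B(N_j)=S^-(2^{-j})$, $N_j=O(2^{qj})$ and $\beta_j^2=O(2^{-(2-q)j})$. At most $\|a\|_2^2\exp(2^{1+j\kappa})$ positive terms exceed $\exp(-2^{j\kappa})$. Take $n_j=\lceil\exp(L2^{j\kappa})\rceil$ with a large constant $L$. Then $n_j\ge\max(N_j,4)$ and $A(n_j)\ge S^+(\exp(-2^{j\kappa}))$. Condition \eqref{T} gives $\Delta<\infty$, and $\kappa<2-q$ gives $\Gamma<\infty$. So Theorem \ref{constr} applies.

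2. Apply \eqref{loc} to the spectrum $\theta\lambda$, with $\theta\eps$ in place of $\eps$. For fixed $\delta$, $\kappa>1$ and small $\eps$, it gives
\[
(1-\delta)S^-(\eps)\le2/\theta+S^+\big(\exp(-\eps^{-\kappa})\big).
\]
Divide by $S^-(\eps)$, which tends to infinity. Then let $\eps\to0$ and $\delta\to0$, in this order.

3. Fix $1<r<q$ and $\kappa_0>0$. For a sequence $\eps_i\downarrow0$, put
\[
N_i=\lfloor\eps_i^{-r}\rfloor,\qquad\tau_i=N_i\eps_i,\qquad M_i=\lfloor\exp(\eps_i^{-\kappa_0})\rfloor .
\]
Let $\lambda$ consist, for each $i$, of $N_i$ terms equal to $-\eps_i$ and $M_i$ terms equal to $2\tau_i/M_i$. Choose $\eps_i\le2^{-i}$ decreasing so fast that $\tau_i\ge1$, that $\sum_{l<i}\tau_l\le\log(1/\eps_i)$, and that the numbers $2\tau_i/M_i$ decrease and are at most $\eps_i$.

Then $\lambda\in\ell^{q'}$ for all $q'>r$, and $\sum b_k=\infty$.  If $\eps<\eps_i$, the positive terms of block $i$ exceed $\exp(-\eps^{-\kappa_0})$. So \eqref{T} holds with exponent $\kappa_0$.

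Given $0<\kappa<1$, choose the parameters with $\kappa<\kappa_0<2-r$. Part 1, with $q'$ close to $r$, shows that $\lambda$ is admissible. For $\eps=\eps_i/2$ and large $i$, only the positive terms of earlier blocks exceed $\exp(-\eps^{-\kappa})$. The ratio in \eqref{R} is then at most $2\log(1/\eps_i)/\tau_i$, which tends to $0$.

Given $\kappa>2-q$, choose $\kappa_0=\kappa$ and $r$ with $2-r<\kappa$. Pick $\kappa'$ with $2-r<\kappa'<\min(\kappa,1)$. Suppose that $\theta\lambda$ is a spectrum, and apply \eqref{kl} with $N=N_i$ and $d=\lceil\eps_i^{-\kappa'}\rceil$. For large $i$, we have $d\le N_i$ and
\[
\binom{N_i+2d}{N_i}\le(3N_i)^{2d}=o(M_i/\tau_i).
\]
It follows that
\[
\theta\,\eps_i\sqrt{N_id/3}\le1+2\theta\log(1/\eps_i)+o(1).
\]
The left side has order $\eps_i^{1-(r+\kappa')/2}$, and $r+\kappa'>2$. This is a contradiction. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{mix}}

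We have seen that \eqref{T} implies \eqref{suff} when $\kappa<2-q$. So we may use the construction in the proof of Theorem \ref{constr}.

1. For small $\theta$, the density is at least $1/2$. It is then the average of $1$ and a copula density, so $\rho\le1/2$. Lemma \ref{pos} gives $\sum_{k\in J_i}a_kh_k^2=\sum_{k\in J_i}a_k$. For $i\ge1$, therefore,
\[
\sum_{k\in J_i}a_k^4h_k^2\le\Big(\max_{k\in J_i}a_k\Big)^3\sum_{k\in J_i}a_k
\le\|a\|_2^4\,M_{i-1}^{-3/2}M_i^{1/2}=\|a\|_2^4\,M_{i-1}^{-1/2}.
\]
These bounds are summable, and $|g_k|=1$. Hence $L=\sup_x\sum_k(\theta\lambda_k)^4\varphi_k(x)^2$ is finite. Since $c^n-1=\sum_k(\theta\lambda_k)^n\varphi_k\otimes\varphi_k$, the Cauchy--Schwarz inequality gives $\psi_n\le L\rho^{n-4}$ for $n\ge4$.

2. Remove an infinite summable subsequence $(\alpha_i)$ of the positive terms. This increases $\Delta$ by at most $\sum\alpha_i$, so Theorem \ref{constr} applies to the remaining terms. On a new coordinate for each $i$, let $f_i$ be a function of mean zero with the two values $e^{1/\alpha_i}$ and $-e^{-1/\alpha_i}$. It has norm $1$, and $f_i\otimes f_i\ge-1$. Adding $\sum\alpha_if_i\otimes f_i$ keeps the series bounded below. For small $\theta$, we obtain a copula with spectrum $\theta\lambda$. The eigenvalue equation gives
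\[
(\theta\alpha_i)^ne^{1/\alpha_i}\le\psi_n\|f_i\|_1\le\psi_n .
\]
The left side tends to infinity with $i$. $\square$

\medskip
\noindent{\bf Proof of Theorem \ref{odd}}

1. For a non-negative matrix, this is the inequality $\tr P^m\ge0$. The reduction to matrices gives the general case.

2. Put $d=(m+3)/2$, $h=2(m+1-p)\in[0,2)$ and $Q=2^s$. Let $\mathcal H$ be the additive group of Hermitian $d\times d$ matrices over $\mathbb F_{Q^2}$. It is a vector space over $\mathbb F_2$. Let $\chi$ be a non-trivial additive character of $\mathbb F_Q$.

The norm $z\bar z$ takes each non-zero value of $\mathbb F_Q$ exactly $Q+1$ times. So the average of $\chi(z\bar z)$ over $z\in\mathbb F_{Q^2}$ is $-1/Q$. Diagonalizing a Hermitian form gives, for $v$ uniform in $\mathbb F_{Q^2}^d$,
\[
\E\,\chi(v^*Xv)=(-Q)^{-\rank X},\qquad X\in\mathcal H .
\]
For a subgroup $V$ of $\mathcal H$, define a kernel on its dual group by
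\[
c_V(\xi,\xi')=\sum_{X\in V}(-Q)^{-\rank X}\xi(X)\xi'(X)
=\E\sum_{X\in V}\chi(v^*Xv)\xi(X)\xi'(X).
\]
The last sum is the sum of a character over $V$, so it is non-negative. Identify the points of the dual group with equal subintervals of $[0,1]$. Then $c_V$ is a copula density. Its spectrum consists of the numbers $(-Q)^{-\rank X}$ for $X\in V\setminus\{0\}$, and its eigenfunctions take the values $\pm1$.

There are $(Q^{2d}-1)/(Q+1)\ge Q^{2d-1}/2$ matrices of rank $1$. A matrix of rank $r$ is determined by its kernel, with at most $2Q^{2r(d-r)}$ choices, and a form on the quotient, with at most $Q^{r^2}$ choices. So there are at most $2Q^{r(2d-r)}$ such matrices.

Let $V$ be the kernel of a uniformly random linear map from $\mathcal H$ to $\mathbb F_2^{\lceil hs\rceil}$. Non-zero matrices belong to $V$ pairwise independently, each with probability between $Q^{-h}/2$ and $Q^{-h}$. The expected sum of the $p$-th powers of the positive eigenvalues is at most
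\[
2\sum_{\substack{2\le r\le d\\ r\text{ even}}}Q^{r(2d-r-p)-h}
=2\sum_{\substack{2\le r\le d\\ r\text{ even}}}Q^{(r-2)(h/2-r)}\le d .
\]
The number of matrices of rank $1$ in $V$ has mean at least $Q^{2d-1-h}/4=Q^{2p-m}/4$, and variance at most its mean. By the inequalities of Markov and Chebyshev, for each large $s$ there is a choice of $V$ such that $\sum a_k^p\le2d$ and the eigenvalue $-1/Q$ has multiplicity at least $Q^{2p-m}/8$. Call its density $c_s$.

Using independent coordinates and a large $s_0\ge2$, put
\[
c(x,y)=1+\sum_{s\ge s_0}s^{-2}\big(c_s(x_s,y_s)-1\big).
\]
This is a convex combination of copula densities. Its spectrum is the union of the spectra of the $c_s$, multiplied by $s^{-2}$, and its operator is compact. We have $\sum a_k^p\le2d\sum s^{-2p}<\infty$, whereas for $q<2p-m$,
\[
\sum_kb_k^q\ge\frac18\sum_{s\ge s_0}s^{-2q}\,2^{s(2p-m-q)}=\infty .
\]
Part 1 gives $\lambda\in\ell^{m+2}$. All $|\lambda_k|$ are at most $1/4$, and the eigenfunctions have modulus $1$. Hence $\psi_n\le\sum_k|\lambda_k|^n\to0$.

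It remains to check the consequences. If $m<p\le m+1$, then $2p-m>p$, so part 2 shows that the implication fails. If $m+1\le p\le m+2$, the example for $m+1$ shows that no $q<m+2$ is possible, and part 1 shows that $q=m+2$ is. If $0<p\le1$, part 1 gives $q=1$. No smaller $q$ is possible, because $1-\sum b_kW_k(u)W_k(v)$ is a copula density whenever $b_k\ge0$ and $\sum b_k\le1$. $\square$

\begin{thebibliography}{99}
\bibitem{Be} B.~K. Beare (2010). Copulas and temporal dependence. \emph{Econometrica} 78, 395--410.
\bibitem{Bo} S. Bochner (1954). Positive zonal functions on spheres. \emph{Proc. Nat. Acad. Sci. USA} 40, 1141--1147.
\bibitem{BH} M. Boyle and D. Handelman (1991). The spectra of nonnegative matrices via symbolic dynamics. \emph{Ann. of Math.} 133, 249--316.
\bibitem{Br} R.~C. Bradley (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surveys} 2, 107--144.
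\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen and A. Neumaier (1989). \emph{Distance-Regular Graphs}. Springer.
\bibitem{BHSV} R.-D. Buhai, Y. Hua, D. Steurer and A. V\'ari-Kakas (2025). Finding colorings in one-sided expanders. Preprint.
\bibitem{DNO} W.~F. Darsow, B. Nguyen and E.~T. Olsen (1992). Copulas and Markov processes. \emph{Illinois J. Math.} 36, 600--642.
\bibitem{E1} R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\bibitem{E2} R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 737--755.
\bibitem{ES} R. Ellard and H. \v{S}migoc (2016). Connecting sufficient conditions for the symmetric nonnegative inverse eigenvalue problem. \emph{Linear Algebra Appl.} 498, 521--552.
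\bibitem{EL} C. Elphick and W. Linz (2024). Symmetry and asymmetry between positive and negative square energies of graphs. \emph{Electron. J. Linear Algebra} 40, 418--432.
\bibitem{F} M. Fiedler (1974). Eigenvalues of nonnegative symmetric matrices. \emph{Linear Algebra Appl.} 9, 119--142.
\bibitem{JLL} C.~R. Johnson, T.~J. Laffey and R. Loewy (1996). The real and the symmetric nonnegative inverse eigenvalue problems are different. \emph{Proc. Amer. Math. Soc.} 124, 3647--3651.
\bibitem{JP} C.~R. Johnson and P. Paparella (2016). Perron spectratopes and the real nonnegative inverse eigenvalue problem. \emph{Linear Algebra Appl.} 493, 281--300.
\bibitem{KL} G.~A. Kabatiansky and V.~I. Levenshtein (1978). Bounds for packings on a sphere and in space. \emph{Problems Inform. Transmission} 14, 1--17.
\bibitem{KNP} A.~E. Koudou, Y.~I. Ngounou Bakam and D. Pommeret (2026). Lancaster copulas. arXiv:2607.01558.
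\bibitem{La} H.~O. Lancaster (1958). The structure of bivariate distributions. \emph{Ann. Math. Statist.} 29, 719--736.
\bibitem{L} M. Longla (2023). New copula families and mixing properties. arXiv:2308.11074.
\bibitem{LM} M. Longla and H. Mous-Abou (2023). Estimation problems for some perturbations of the independence copula. arXiv:2308.14282.
\bibitem{MO} A.~W. Marshall and I. Olkin (1968). Scaling of matrices to achieve specified row and column sums. \emph{Numer. Math.} 12, 83--90.
\bibitem{N} R.~B. Nelsen (2006). \emph{An Introduction to Copulas}, 2nd ed. Springer.
\bibitem{RST} E. R\"aty, B. Sudakov and I. Tomon (2023). Positive discrepancy, MaxCut, and eigenvalues of graphs. Preprint.
\bibitem{SZ} R. Salem and A. Zygmund (1954). Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.} 91, 245--301.
\bibitem{Sch} I.~J. Schoenberg (1942). Positive definite functions on spheres. \emph{Duke Math. J.} 9, 96--108.
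\bibitem{So} G.~W. Soules (1983). Constructing symmetric nonnegative matrices. \emph{Linear Multilinear Algebra} 13, 241--251.
\bibitem{Sz} G. Szeg\H{o} (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\end{thebibliography}
\end{document}
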